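# Sample-Optimal Transformations of Pure States: A Gap below the Samplizer and Exact Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The samplizer of Wang and Zhang implements any fixed circuit of reflections about unknown pure states, to diamond-norm error $\delta$, from $O(1/\delta)$ samples. We determine which operations admit a better dependence on $\delta$, and exactly how much better. For every family of isometries indexed by $k$ unknown pure states, with no regularity assumption, the sample complexity is $O(1)$, $\Theta(\log(1/\delta))$, or $\Omega(1/\delta)$. In the logarithmic case we find the *exact leading constant* for three measures of error: diamond norm, infidelity, and heralded failure. The three constants are explicit functions of the overlaps between inputs whose outputs are orthogonal. For example, the state left by a passed SWAP test can be prepared from $N$ samples of each input with optimal trace-norm error $(3.92\ldots)^{-N+o(N)}$, whereas repeating the test fails with probability up to $2^{-N}$.

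**Keywords:** sample complexity, pure states, samplizer, error exponents, Bernoulli factories, lower bounds.

## 1 Introduction

Many quantum algorithms use samples of unknown states to perform an operation that depends on those states. Let $\psi=(\psi_1,\dots,\psi_k)$ range over all tuples of pure states in $\mathbb C^d$, $d\ge2$. A *target* assigns to each $\psi$ an isometry $V_\psi\colon\mathcal H\to\mathcal K$ between fixed finite-dimensional spaces, up to a phase. Write $\mathcal V_\psi$ for its channel. Targets include unitaries and, when $\dim\mathcal H=1$, preparations of pure states.

An $N$-sample protocol is a channel $\Lambda$, independent of $\psi$, acting on $\mathcal H$ and on $\psi^N=\bigotimes_j\psi_j^{\otimes N}$. The optimal error is
$$
\delta_N=\inf_\Lambda\sup_\psi\big\|\Lambda(\,\cdot\otimes|\psi^N\rangle\langle\psi^N|)-\mathcal V_\psi\big\|_\diamond .
$$
We also use two other measures.

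- $\varepsilon_N$ is the optimal worst-case infidelity (one minus squared fidelity), over all $\psi$ and all pure inputs, with a reference system allowed.
- $\gamma_N$ is the optimal worst-case failure probability of a *heralded* protocol, which either reports failure or applies $\mathcal V_\psi$ exactly.

These satisfy $2\varepsilon_N\le\delta_N\le2\gamma_N$.

Wang and Zhang [WZ24] showed that a circuit with $Q$ queries to the reflections $I-2|\psi_j\rangle\langle\psi_j|$ can be implemented from $O(Q^2/\delta)$ samples, and that this is optimal for the worst circuit. Some targets are much cheaper. Repeating the SWAP test until it passes prepares the normalization of $\psi_1\otimes\psi_2+\psi_2\otimes\psi_1$ from $O(\log(1/\delta))$ samples. This suggests a question:

> *Which targets can beat the samplizer's $1/\delta$, and how many samples do they need?*

To state the answer, call a target *algebraic* if $V_\psi$ is proportional to a matrix $P(\psi)\neq0$ whose entries are polynomials in the amplitudes, homogeneous of degree $m_j$ in $\psi_j$. Complex conjugates of amplitudes are not allowed.

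Call a pair $(\phi,\psi)$ *separated* if $V_\phi^\dagger V_\psi=0$ although $\langle\phi_j|\psi_j\rangle\ne0$ for all $j$. Its *depth* $\tau\in\mathbb R_+^k=[0,\infty)^k$ is defined by
$$
\cosh\tau_j=1/|\langle\phi_j|\psi_j\rangle| .
$$
Let $\mathcal T$ be the set of depths of separated pairs. For $s\in[0,1]^k$ put
$$
D(s)=\sum_j\Big[\tfrac{1+s_j}2\ln(1+s_j)+\tfrac{1-s_j}2\ln(1-s_j)\Big],
$$
and define
$$
\alpha(\tau)=\sum_j\ln\cosh\tau_j,\qquad
\lambda(\tau)=\max\{s\cdot\tau:\ s\in[0,1]^k,\ 2D(s)\le s\cdot\tau\}.
$$

**Theorem 1.1** (Lemma 5.2 and Theorems 7.2, 8.1 and 8.2 combined). *Every target falls into exactly one of three cases.*

1. *It is not algebraic. Then $\varepsilon_N$, $\delta_N$ and $\gamma_N$ are $\Omega(1/N)$.*
2. *It is algebraic and $\mathcal T\ne\emptyset$. Then $\alpha=\inf_{\mathcal T}\alpha(\tau)$ and $\lambda=\inf_{\mathcal T}\lambda(\tau)$ are positive, and*
$$
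\gamma_N=e^{-(\alpha+o(1))N},\qquad \delta_N=e^{-(\lambda+o(1))N},\qquad \varepsilon_N=e^{-(2\alpha+o(1))N}.
$$
3. *It is algebraic and $\mathcal T=\emptyset$. Then it can be implemented exactly from finitely many samples.*

Thus if $o(1/\delta)$ samples suffice, so do $O(\log(1/\delta))$. In case 2 the sample complexity is $(1+o(1))\ln(1/\delta)/\lambda$.

For $k=1$, a single number determines all three exponents: the largest overlap $\mu=1/\cosh\tau$ of two inputs with orthogonal outputs. Up to subexponential factors, $\gamma_N=\mu^N$ and $\varepsilon_N=\mu^{2N}$. The diamond-norm exponent is $\lambda=s\tau$, where $s=1$ if $\mu\le8/17$ and otherwise $s$ is the positive root of $2D(s)=s\tau$.

The theorem also shows that the samplizer's dependence on $\delta$ is optimal for individual circuits.

**Corollary 1.2** (proved in Section 8.3). *Suppose a target is computed exactly by a circuit that uses ancillas, finitely many samples and reflection queries, and discards nothing. Then its sample complexity is $O(1)$ or $\Theta(1/\delta)$. Moreover, any unitary target that depends on $\psi_j$ needs $\Omega(1/\delta)$ samples of $\psi_j$, even if the other states are known.*

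Table 1 lists three examples, derived in Section 9.

**Table 1.** Samples of each state per unit of $\ln(1/\text{error})$. The last three columns are optimal.

| Output, up to normalization | Repeated postselection | Heralded | Diamond norm | Infidelity |
|---|---|---|---|---|
| $\psi_1\otimes\psi_2+\psi_2\otimes\psi_1$ | $1.443$ | $1.443$ | $0.732$ | $0.721$ |
| $A\psi$, condition number $K\to\infty$ | $\sim K^2$ | $\sim K^2/2$ | $\sim K^2/4$ | $\sim K^2/4$ |
| $(a^m,b^m)$ from a qubit $(a,b)$, $m\to\infty$ | $\sim m2^{m-1}$ | $\sim8m^2/\pi^2$ | $\sim4m^2/\pi^2$ | $\sim4m^2/\pi^2$ |

We count samples, not gates. The implicit constants and $o(1)$ terms in Theorem 1.1 depend on the target. For the first two examples, the upper bounds hold uniformly in $d$.

**Organization of this paper.** Section 2 explains the ideas, Section 3 discusses earlier work, and Section 4 collects tools. Sections 5 and 6 prepare for the algorithm in Section 7. Section 8 proves the lower bounds, and Section 9 treats the examples.

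## 2 Techniques

### 2.1 Approximating the normalization

An algebraic target reduces to preparing $p(\psi)/\sqrt{h(\psi)}$, where $p$ is a polynomial vector and $h=\|p\|^2$. We approximate $1/h$ by a polynomial $q$, and then correct the residual $r=1-hq$.

For $k=1$, taking $q$ of degree $sN$ makes $r$ of size $e^{-Ns\tau}$. The operator on $N$ samples with expectation value $r$ is larger, with norm about $\zeta=e^{-N(s\tau-D(s))}$. We obtain failure probability $O(\zeta)$ and infidelity $O(\zeta^2)$.

This alone would give diamond-norm error $O(\zeta)$. We design the correction so that its first-order effect on the output is proportional to the *value* $r(\psi)$. The error becomes $O(\|r\|_\infty+\zeta^2)$, and balancing the two terms gives $\lambda$.

### 2.2 Optimality

For an arbitrary protocol, we write its error as a trigonometric polynomial along a curve of states. This polynomial is $O(\delta)$ at real angles. Purity of the target gives a second bound, proportional to $\sqrt\delta$, at complex angles. At the complex angle of a separated pair, the polynomial takes a fixed nonzero value. Comparing Fourier coefficients produces the same two terms as in the upper bound.

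For the gap, we use that a protocol acts linearly on $\psi^N$. This forces the target to be within $O(\sqrt\varepsilon)$ of a holomorphic function on every ball of radius $N^{-1/2}$. After smoothing, its $\bar\partial$-derivative is $O(\sqrt{N\varepsilon})$, which tends to zero if $\varepsilon=o(1/N)$.

## 3 Related Work

The samplizer [WZ24] builds on density matrix exponentiation [LMR14], for which $\Omega(1/\delta)$ samples are necessary even for pure states [KLL+17]. For one reflection, Schoute et al. [SGSV24] found the best processor built from linear combinations of permutations. Li et al. [LTHC26] give a framework for inference with quantum outputs and separate coherent protocols from measurement-based ones. Wada et al. [WKHY25] avoid the $1/\delta$ cost by a simulation that involves rescaling, so it does not implement the channel itself.

The closest work concerns quantum-to-quantum Bernoulli factories. Jiang, Zhang and Sun [JZS18] and Hoch et al. [HGC+25] identify rational functions as the qubit maps realizable *exactly with postselection*. The latter also study how the success probability varies with the number of copies. Our algebraic targets extend this class, and the bound $O(\log(1/\delta))$ for them follows from repetition. Our contributions are the converse for *approximate* protocols and the optimal exponents. The lower bound on $\gamma_N$ is the standard bound for unambiguous discrimination (see [CB98]). What we show is that its exponent can be attained on all inputs simultaneously.

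For classical Bernoulli factories, exponential tails correspond to analyticity [NP05], and intermediate rates occur [HNP11]. Our approximation step follows Bernstein's classical method for analytic functions. Our positivity argument is of the kind used for sums of squares on spheres [Qui68, FF21].

## 4 Preliminaries

Inequalities, absolute values and $\tanh$ act coordinatewise on $\mathbb R^k$. An integer $N$ used as a multi-index means $(N,\dots,N)$. Constants $c,C>0$ and the polynomials written $\operatorname{poly}(\cdot)$ may depend on the target and on fixed auxiliary choices.

### 4.1 Dilations

Fix a pure input $\xi$ and a protocol with infidelity at most $\varepsilon$. Let $f_\psi$ be the desired output, and let $w_\psi$ be the image of $\xi\otimes\psi^N$ under a Stinespring isometry. With $\eta_\psi=(\langle f_\psi|\otimes I)w_\psi$,
$$
\|w_\psi-f_\psi\otimes\eta_\psi\|\le\sqrt\varepsilon,\qquad
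|\langle\phi^N|\psi^N\rangle|\le|\langle f_\phi|f_\psi\rangle\langle\eta_\phi|\eta_\psi\rangle|+2\sqrt\varepsilon. \tag{1}
$$

### 4.2 Operators on symmetric subspaces

For $L\in\mathbb N^k$, let $\mathcal S_L=\bigotimes_j\operatorname{Sym}^{L_j}(\mathbb C^d)$ and $\psi^L=\bigotimes_j\psi_j^{\otimes L_j}$. The *symbol* of an operator $T$ on $\mathcal S_L$ is the function $\langle\psi^L|T|\psi^L\rangle$. Taking symbols is a bijection onto the space $\mathcal P_L$ of polynomial functions of degree at most $L_j$ in $|\psi_j\rangle\langle\psi_j|$. Write $[g]_L$ for the operator with symbol $g$.

**Fact 4.1** (see [Rud80, Ch. 12] and [Zha98]). *Under the invariant probability measure, the square-integrable functions of $\psi$ decompose orthogonally into inequivalent irreducible representations $\mathcal Y_l$ of $U(d)^k$, $l\in\mathbb N^k$, with $\mathcal P_L=\bigoplus_{l\le L}\mathcal Y_l$. Each $\mathcal Y_l$ is closed under conjugation and has dimension at most $\operatorname{poly}(l)$. Every $g\in\mathcal Y_l$ satisfies $\|g\|_\infty\le\sqrt{\dim\mathcal Y_l}\,\|g\|_2$ and, for $l\le L$,*
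$$
[g]_L=\frac{\dim\mathcal S_L}{\beta_{L,l}}\int g(\phi)\,|\phi^L\rangle\langle\phi^L|\,d\phi,\qquad
\beta_{L,l}=\prod_j\prod_{i=0}^{l_j-1}\frac{L_j-i}{L_j+d+i}. \tag{2}
$$

To check $\beta_{L,l}$, it suffices by Schur's lemma to take $k=1$ and $g=(\langle0|\phi\rangle\langle\phi|1\rangle)^l$. The integral formula for the symmetric projector then gives $\frac{\dim\mathcal S_L}{\dim\mathcal S_{L+l}}\binom Ll/\binom{L+l}l$, which equals $\beta_{L,l}$.

Computing the Hilbert–Schmidt norm from (2) gives
$$
\|[g]_L\|^2\le\dim\mathcal S_L\,\|g\|_2^2/\beta_{L,l}\qquad(g\in\mathcal Y_l). \tag{3}
$$
Suppose $L=N-O(1)$ and $l/N$ stays in a compact subset of $[0,1)^k$. Each factor of $1/\beta_{L,l}$ has logarithm $\ln\frac{N+i}{N-i}+O(1/N)$. Bounding the sum by an integral yields
$$
1/\beta_{L,l}\le Ce^{2ND(l/N)}. \tag{4}
$$
We write $g_l$ for the component of a function $g$ in $\mathcal Y_l$.

### 4.3 Complex angles

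Given orthonormal pairs $u_j,v_j$ and $\theta\in\mathbb C^k$, put
$$
x_j(\theta)=\cos(\theta_j/2)\,u_j+\sin(\theta_j/2)\,v_j. \tag{5}
$$
Then $|x_j(\theta)\rangle\langle x_j(\bar\theta)|$ is a trigonometric polynomial of degree one and has trace $1$. Also $\|x_j(\theta)\|^2=\cosh(\operatorname{Im}\theta_j)$, so the normalized pair $(x(\bar\theta),x(\theta))$ has depth $|\operatorname{Im}\theta|$.

Unitaries act transitively on pairs of states with a given overlap. Hence every pair of depth $\tau$ equals $(x(-i\tau),x(i\tau))$, up to scalars, for suitable $u_j,v_j$.

### 4.4 The rate function

The function $D$ is strictly convex, $D(0)=0$, and $D(s)=\sup_{t\ge0}(s\cdot t-\alpha(t))$. For $t\in\mathbb R_+^k\setminus\{0\}$, the point $s=\tanh t$ maximizes $s\cdot t-D(s)$ and satisfies
$$
s\cdot t-D(s)=\alpha(t),\qquad 2D(s)<s\cdot t. \tag{6}
$$
The inequality follows from $y\tanh y<2\ln\cosh y$ for $y>0$, which is proved by differentiating.

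**Lemma 4.2.** $\lambda(\tau)=\max_{s\in[0,1]^k}\min\{s\cdot\tau,\ 2s\cdot\tau-2D(s)\}$. *In particular,* $\alpha(\tau)\le\tau\cdot\tanh\tau\le\lambda(\tau)\le2\alpha(\tau)$.

*Proof.* Where $2D(s)\le s\cdot\tau$, the minimum is $s\cdot\tau$. From any other $s$, move along the segment towards $\tanh\tau$. The concave function $2s\cdot\tau-2D(s)$ does not decrease. By (6) we reach a point $s'$ with $2D(s')=s'\cdot\tau$, where this function equals $s'\cdot\tau\le\lambda(\tau)$. The last claim follows from (6). ∎

## 5 Algebraic Targets

**Lemma 5.1.** *For every algebraic target there is a multihomogeneous polynomial $p$ of degree $m=(m_1,\dots,m_k)$, with values in a Hilbert space $\mathcal F$, such that preparing $f_\psi=p(\psi)/\|p(\psi)\|$ has the same $\delta_N,\varepsilon_N,\gamma_N$ and the same separated pairs.*

*Proof.* Let $\mathcal F$ be the span of the matrices $P(\psi)$, with inner product $\operatorname{tr}(A^\dagger B)/\dim\mathcal H$. Let $p(\psi)$ be $P(\psi)$ regarded as a vector in $\mathcal F$. The identity
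$$
P(\phi)^\dagger P(\psi)=\langle p(\phi)|p(\psi)\rangle I
$$
holds for $\phi=\psi$. Both sides are polynomials in $(\bar\phi,\psi)$, so it holds everywhere. Thus the separated pairs agree, and $J(\xi\otimes A)=A\xi$ is an isometry from $\mathcal H\otimes\mathcal F$ to $\mathcal K$.

Up to a phase, $V_\psi\xi=J(\xi\otimes f_\psi)$. To implement $V_\psi$, prepare $f_\psi$ and apply $J$. Conversely, run a protocol for $V_\psi$ on a fixed input, apply a channel that inverts $J$, and discard $\mathcal H$. Neither reduction increases any of the errors. ∎

From now on we treat algebraic targets in this form, and put $h=\|p\|^2\in\mathcal P_m$. By uniform continuity of $|f_\psi\rangle\langle f_\psi|$, the set $\mathcal T$ stays away from $0$. Hence $\lambda\ge\alpha>0$ whenever $\mathcal T\ne\emptyset$.

**Lemma 5.2.** *If an algebraic target has $\mathcal T=\emptyset$, then $m_j$ samples of each $\psi_j$ implement it exactly.*

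*Proof.* As a polynomial in $(\bar\phi,\psi)$, the inner product $\langle p(\phi)|p(\psi)\rangle$ vanishes only where $\prod_j\langle\phi_j|\psi_j\rangle$ does. Each factor is irreducible because $d\ge2$. The Nullstellensatz and comparison of degrees give $\langle p(\phi)|p(\psi)\rangle=c\langle\phi^m|\psi^m\rangle$. So $\psi^m\mapsto p(\psi)/\sqrt c$ extends to an isometry. ∎

## 6 Approximating the Normalization

Let $\Omega$ and $B$ be compact neighbourhoods of $0$ in $\mathbb R_+^k$. Put $H(s)=\max_{t\in\Omega}s\cdot t$, and let $\partial B$ be the boundary of $B$ relative to $\mathbb R_+^k$. Call $(\Omega,B)$ *admissible* if:

- $\Omega\cap\mathcal T=\emptyset$, and $0\le t'\le t\in\Omega$ implies $t'\in\Omega$;
- $B\subset[0,1)^k$ is convex, and $2D<H$ on $\partial B$.

Fix such a pair and let $g=1/h$. The function $H$ is homogeneous, monotone and Lipschitz, and $H(s)\ge c\|s\|$.

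### 6.1 Decay of the components

**Lemma 6.1.** $\|g_l\|_\infty\le\operatorname{poly}(l)\,e^{-H(l)}$.

*Proof.* Fix $\psi$ and take $u_j=\psi_j$ in (5). The entire function $\langle p(x(\bar\theta))|p(x(\theta))\rangle$ has no zero with $|\operatorname{Im}\theta|\in\Omega$. By periodicity and compactness, its modulus is bounded below there, uniformly in $\psi$ and the $v_j$. Shifting contours shows that the $n$th Fourier coefficient of $g(x(\theta))$ has modulus at most $Ce^{-H(|n|)}$.

Average $g$ over the stabilizer of $\psi$, which amounts to averaging over the $v_j$. This does not change $g_l(\psi)$. The average is even in every $\theta_j$, so it has the form
$$
\sum_{n\in\mathbb N^k}c_n\prod_j\cos(n_j\theta_j),\qquad |c_n|\le Ce^{-H(n)}.
$$
Since $\cos\theta_j=2|\langle\psi_j|x_j(\theta)\rangle|^2-1$ for real $\theta$, the $n$th term lies in $\mathcal P_n$. It contributes to $\mathcal Y_l$ only if $n\ge l$. Therefore
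$$
|g_l(\psi)|\le C\sqrt{\dim\mathcal Y_l}\,\sum_{n\ge l}e^{-H(n)}.
$$
The claim follows because $H(n)\ge\max\{H(l),c\|n\|\}$ for $n\ge l$. ∎

### 6.2 Truncation

Define the real polynomials
$$
q=\sum_{l\in NB}g_l,\qquad r=1-hq, \tag{7}
$$
and put $a_1=\min_{\partial B}H$ and $a_2=\min_{\partial B}(H-D)$. Admissibility gives $2a_2\ge a_1>0$.

**Lemma 6.2.** *For $L=N-O(1)$ and all large $N$, we have $q,r\in\mathcal P_L$ and*
$$
[q]_L\ge cI,\qquad \|r\|_\infty\le\operatorname{poly}(N)e^{-a_1N},\qquad \|[r]_L\|\le\operatorname{poly}(N)e^{-a_2N}.
$$

*Proof.* The degree claim holds because $B$ is a compact subset of $[0,1)^k$.

*Positivity.* For some $\sigma>0$ we have $2D\le(1-\sigma)H$ on $\partial B$. Convexity of $D$ and homogeneity of $H$ extend this to $B$. By (4) and Lemma 6.1,
$$
\|g_l\|_\infty/\beta_{L,l}\le\operatorname{poly}(l)e^{-\sigma H(l)}\qquad(l\in NB).
$$
This bound is summable, and $\beta_{L,l}\to1$ for fixed $l$. Hence $\sum_{l\in NB}g_l/\beta_{L,l}$ converges uniformly to $g>0$. Formula (2) gives $[q]_L\ge cI$.

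*The residual.* Multiplication by $h$ maps $\mathcal Y_l$ into $\mathcal P_{l+m}$. Being self-adjoint, it therefore changes each $l_j$ by at most $m_j$ in either direction. Now
$$
r=1-h\sum_{l\in NB}g_l=h\sum_{l\notin NB}g_l .
$$
So $r_l\ne0$ only if $l$ is within bounded distance of both $NB$ and its complement in $\mathbb R_+^k$. In that case $l=Ns+O(1)$ for some $s\in\partial B$, and Lemma 6.1 gives $\|r_l\|_2\le\operatorname{poly}(N)e^{-NH(s)}$.

Fact 4.1 gives a bound of the same form for $\|r_l\|_\infty$. By (3) and (4), $\|[r_l]_L\|\le\operatorname{poly}(N)e^{-N(H(s)-D(s))}$. Summing over the polynomially many $l$ finishes the proof. ∎

## 7 The Algorithm

For $L\ge m$, let $T_L\colon\mathcal S_L\to\mathcal F\otimes\mathcal S_{L-m}$ be the linear map with $T_L\psi^L=p(\psi)\otimes\psi^{L-m}$. It exists because $p(\psi)$ is linear in $\psi^m$. Comparing symbols gives
$$
T_N^\dagger(I\otimes[q]_{N-m})T_N=I-[r]_N. \tag{8}
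$$
By Lemma 6.2 the right side is eventually invertible. We may therefore fix an integer $M$ with $T_M$ injective. Set $R=T_M(T_M^\dagger T_M)^{-1}$, so that $T_M^\dagger R=I$.

> **Algorithm 1.** Preparing $f_\psi$ from $\psi^N$.
>
> 1. Compute $q$ and $r$ from (7), and put $\zeta=\|[r]_{N-M}\|$.
> 2. Define $E\colon\mathcal S_N\to\mathcal F\otimes\mathcal S_{N-m}$ as follows: include $\mathcal S_N$ in $\mathcal S_M\otimes\mathcal S_{N-M}$, apply $\frac12R\otimes[r]_{N-M}$, and project onto $\mathcal F\otimes\mathcal S_{N-m}$.
> 3. Put $W_0=(I\otimes[q]_{N-m}^{1/2})T_N$, $\ W_1=(I\otimes[q]_{N-m}^{-1/2})E$, and $W=W_0+W_1$.
> 4. *Heralded version:* measure with success Kraus operator $W_0/\sqrt{1+\zeta}$. *Deterministic version:* apply the isometry $U=W(W^\dagger W)^{-1/2}$.
> 5. Output the register $\mathcal F$.

**Lemma 7.1.** *Let $q\in\mathcal P_{N-M-m}$ be any real polynomial, and let $r=1-hq$. If $[q]_{N-m}\ge cI$ and $\zeta\le1$, then steps 2–5 give*
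$$
\gamma_N\le2\zeta,\qquad \varepsilon_N\le C\zeta^2,\qquad \delta_N\le C(\|r\|_\infty+\zeta^2),
$$
*where $C$ depends only on $c$, $\|R\|$ and $\|h\|_\infty$.*

*Proof.* The operator $[r]_N$ is a compression of $I\otimes[r]_{N-M}$, so its norm is at most $\zeta$. By (8), $(1-\zeta)I\le W_0^\dagger W_0\le(1+\zeta)I$. Also, $W_0\psi^N$ is a product vector with first factor $p(\psi)$. This proves the bound on $\gamma_N$.

Put $y(\psi)=(I\otimes\langle\psi^{M-m}|)R\psi^M$. Then $\|y(\psi)\|\le\|R\|$, $\langle p(\psi)|y(\psi)\rangle=1$, and
$$
(I\otimes\langle\psi^{N-m}|)E\psi^N=\tfrac12r(\psi)\,y(\psi). \tag{9}
$$
Thus $W_0^\dagger W_1=T_N^\dagger E$ has symbol $r/2$. Together with (8), this gives
$$
W^\dagger W=I+W_1^\dagger W_1 .
$$
Since $\|W_1\|=O(\zeta)$, the isometry $U$ is well defined and $\|U-W\|=O(\zeta^2)$. Its infidelity is at most $\|U-W_0\|^2=O(\zeta^2)$.

Finally, trace out $\mathcal S_{N-m}$. In the cross terms between $W_0\psi^N$ and $W_1\psi^N$, the powers of $[q]_{N-m}$ cancel. By (9), the output is
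$$
q\,|p\rangle\langle p|+\frac r2\big(|y\rangle\langle p|+|p\rangle\langle y|\big)+O(\zeta^2)
$$
in trace norm, with all functions evaluated at $\psi$. The first term equals $(1-r)|f_\psi\rangle\langle f_\psi|$, which proves the bound on $\delta_N$. ∎

**Theorem 7.2.** *For an algebraic target with $\mathcal T\ne\emptyset$,*
$$
\gamma_N\le e^{-(\alpha-o(1))N},\qquad \varepsilon_N\le e^{-(2\alpha-o(1))N},\qquad \delta_N\le e^{-(\lambda-o(1))N}.
$$

*Proof.* By Lemmas 6.2 and 7.1, each admissible pair achieves the exponents $a_2$, $2a_2$ and $a_1$, respectively. We make two choices.

**Failure and infidelity.** Fix $0<a<\alpha$ and take
$$
\Omega=\{t:\alpha(t)\le a\},\qquad B=\tanh\Omega=\Big\{s:-\tfrac12\textstyle\sum_j\ln(1-s_j^2)\le a\Big\}.
$$
Each $s\in\partial B$ is $\tanh t$ with $\alpha(t)=a$. By (6), $H(s)\ge s\cdot t=D(s)+a>2D(s)$. So the pair is admissible and $a_2\ge a$. Let $a\to\alpha$.

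**Diamond norm.** Fix $0<a<\lambda$ and $0<\sigma<1$, and take
$$
B_0=\{s\in[0,1]^k:2D(s)\le a\},\qquad \Omega=\{t\ge0:\ s\cdot t\le a\text{ for all }s\in B_0\},\qquad B=\sigma B_0 .
$$
We claim that $\lambda(t)\le a$ on $\Omega$, so that $\Omega\cap\mathcal T=\emptyset$. Otherwise there are $t\in\Omega$ and $s$ with $2D(s)\le b$ and $b>a$, where $b=s\cdot t$. Strict convexity gives $2D((a/b)s)<a$. A slightly larger multiple of $s$ then lies in $B_0$ and has inner product greater than $a$ with $t$, a contradiction.

Next let $s\in\partial B_0$. Reflecting $B_0$ in the coordinate hyperplanes gives a convex body with $0$ in its interior and $s$ on its boundary. Choose a supporting functional $t$ at $s$, normalized by $s\cdot t=a$. By symmetry $|t|\in\Omega$, so $H(s)=a$. Hence $2D(\sigma s)<\sigma a=H(\sigma s)$. The pair is admissible with $a_1=\sigma a$. Let $a\to\lambda$ and $\sigma\to1$. ∎

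## 8 Optimality

### 8.1 Lower bounds for algebraic targets

**Theorem 8.1.** *For an algebraic target, every $\tau\in\mathcal T$ and every $N\geq1$,*
$$
\gamma_N\ge e^{-\alpha(\tau)N},\qquad \varepsilon_N\ge\tfrac14e^{-2\alpha(\tau)N},\qquad \delta_N\ge cN^{-2k}e^{-\lambda(\tau)N}.
$$

*Proof.* A separated pair of depth $\tau$ has $|\langle\phi^N|\psi^N\rangle|=e^{-\alpha(\tau)N}$. The bound on $\varepsilon_N$ follows from (1). In a dilation of a heralded protocol with failure probability at most $\gamma$, the two success components are orthogonal, and the failure components have norm at most $\sqrt\gamma$. This gives the bound on $\gamma_N$.

Now let $\Lambda$ have diamond-norm error at most $\delta$. Write the pair as $(x(-i\tau),x(i\tau))$ and define
$$
\rho(\theta)=\Lambda\big(|x(\theta)^N\rangle\langle x(\bar\theta)^N|\big),\qquad
\Pi(\theta)=|p(x(\theta))\rangle\langle p(x(\bar\theta))|,
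$$
$$
G=(\operatorname{tr}\Pi)\,\rho-(\operatorname{tr}\rho)\,\Pi .
$$
Then $G$ is a trigonometric polynomial of degree at most $L=N+\max_jm_j$ in each variable. It has three properties.

1. For real $\theta$, $\|G(\theta)\|_1\le C\delta$, because $G=h\cdot(\rho-|f\rangle\langle f|)$ there.
2. For all $\theta$, $\|G(\theta)\|_1\le C\sqrt\delta\prod_j\cosh^L(\operatorname{Im}\theta_j)$. Indeed, by (1), for any tuples of unit vectors $\psi,\phi$, the operator $\Lambda(|\psi^N\rangle\langle\phi^N|)$ is within $2\sqrt\delta$ in trace norm of a multiple of $|f_\psi\rangle\langle f_\phi|$. That multiple cancels in $G$. Normalizing $x(\theta)$ and $x(\bar\theta)$ contributes the powers of $\cosh$.
3. $G(i\tau)=-\Pi(i\tau)$, since $\operatorname{tr}\Pi(i\tau)=0$ and $\operatorname{tr}\rho=1$. This operator is nonzero and independent of $N$ and $\Lambda$.

Let $G_n$ be a Fourier coefficient and put $s=|n|/L$. Property 1 gives $\|G_n\|_1\le C\delta$. Shifting contours in property 2 gives
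$$
\|G_n\|_1\le C\sqrt\delta\,\inf_{t\ge0}e^{-L(s\cdot t-\alpha(t))}=C\sqrt\delta\,e^{-LD(s)}.
$$
Evaluate the Fourier sum at $i\tau$. By property 3, some $s\in[0,1]^k$ satisfies
$$
c(2L+1)^{-k}\le e^{Ls\cdot\tau}\min\big\{\delta,\ \sqrt\delta\,e^{-LD(s)}\big\}.
$$
Therefore $\delta\ge cN^{-2k}\exp(-L\min\{s\cdot\tau,\,2s\cdot\tau-2D(s)\})$. Lemma 4.2 completes the proof. ∎

### 8.2 Lower bounds for all other targets

**Theorem 8.2.** *If $\liminf_NN\varepsilon_N=0$, then the target is algebraic.*

*Proof.* Take protocols with infidelities $\varepsilon=o(1/N)$ along a subsequence. Feed them half of a maximally entangled state, so that $f_\psi$ is the normalized vectorization of $V_\psi$. The function $|f_\psi\rangle\langle f_\psi|$ is continuous, being a uniform limit of the protocols' outputs.

Fix $\psi$ and parametrize nearby tuples by normalizing $\psi_j+z_j$, with $z_j\perp\psi_j$. Work in a ball about $z=0$ on which $|\langle f_0|f_z\rangle|\ge1/2$. There
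$$
F(z)=f_z/\langle f_0|f_z\rangle
$$
is continuous and independent of the choice of phases. We show that $F$ is holomorphic.

Let $y$ range over a compact subset of this ball, and let $\|z-y\|\le N^{-1/2}$. The squared overlap of the $j$th states is at least $1-\|z_j-y_j\|^2$. So for $N\geq2$ the $N$-sample overlap is at least $(1-1/N)^{N/2}\ge1/2$. By (1), $|\langle\eta_y|\eta_z\rangle|\ge1/3$ for large $N$. Define
$$
F_y(z)=\frac{(I\otimes\langle\eta_y|)\,w_z}{\langle f_0\otimes\eta_y|w_z\rangle}.
$$
By (1), the numerator is $\langle\eta_y|\eta_z\rangle f_z+O(\sqrt\varepsilon)$ and the denominator has modulus at least $1/6-\sqrt\varepsilon$. Hence $\|F_y(z)-F(z)\|\le C\sqrt\varepsilon$. Moreover $F_y$ is holomorphic in $z$, because $w_z$ is a scalar multiple of a polynomial in $z$ and the scalar cancels.

Let $\chi_N$ be a standard smooth mollifier of radius $N^{-1/2}$, so that $\|\nabla\chi_N\|_{L^1}\le C\sqrt N$. Holomorphic functions integrate to zero against $\bar\partial\chi_N$. Therefore
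$$
\|\bar\partial(F*\chi_N)(y)\|=\Big\|\int\big(F(z)-F_y(z)\big)\,(\bar\partial\chi_N)(y-z)\,dz\Big\|\le C\sqrt{N\varepsilon}\longrightarrow0,
$$
uniformly in $y$. Since $F*\chi_N\to F$ locally uniformly, $\bar\partial F=0$ as a distribution. By Weyl's lemma, $F$ is holomorphic.

Thus $\psi\mapsto[V_\psi]$ is a holomorphic map from $(\mathbb{CP}^{d-1})^k$ to a projective space. Any such map is given by sections of a holomorphic line bundle with no common zero [GH78, Ch. 1]. The line bundles on this product are $\mathcal O(m_1,\dots,m_k)$, whose sections are the multihomogeneous polynomials. The target is therefore algebraic. ∎

This completes the proof of Theorem 1.1.

**Remark 8.3.** The gap fails for mixed outputs. For a qubit, consider a coin with heads probability
$$
\tfrac12+\tfrac1{10}\sum_{i\ge1}8^{-i}\,\mathrm{Leg}_{2^i}(\langle\psi|Z|\psi\rangle),
$$
where $\mathrm{Leg}_l$ is the Legendre polynomial and $Z$ is the Pauli matrix. The $i$th term lies in $\mathcal Y_{2^i}$. For large $N$ and $l\le\sqrt N$ we have $\beta_{N,l}\ge1/4$. By (2), truncation at this degree defines a valid measurement, with error $O(N^{-3/2})$. Every protocol has heads probability in $\mathcal P_N$, so orthogonality gives error $\Omega(N^{-7/2})$.

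### 8.3 Lower bounds for individual query algorithms

*Proof of Corollary 1.2.* The samplizer [WZ24] gives $O(1/\delta)$ samples, so it suffices to exclude case 2 of Theorem 1.1. The circuit's channel is a polynomial in the matrices $|\psi_j\rangle\langle\psi_j|$. If the target is algebraic, the reduction in Lemma 5.1 shows that $|f_\psi\rangle\langle f_\psi|$ is such a polynomial too. Thus $\Pi(\theta)$ equals $\operatorname{tr}\Pi(\theta)$ times a trigonometric polynomial, for real $\theta$ and hence for all $\theta$. A separated pair would give $\Pi(i\tau)=0$, which is impossible.

For the last claim, fix the other states at values for which the unitary depends on $\psi_j$. An algebraic unitary target is constant, since the isometry $J$ in Lemma 5.1 forces $\dim\mathcal F=1$. So case 1 applies. ∎

## 9 Applications

### 9.1 Passing the SWAP test

Let $p(\psi)=\psi_1\otimes\psi_2+\psi_2\otimes\psi_1$. The tuples $(|0\rangle,|1\rangle)$ and $(|+\rangle,|-\rangle)$ form a separated pair of depth $(\tau_0,\tau_0)$, where $\tau_0=\ln(1+\sqrt2)$.

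First let $d=2$. For a pair of depth $\tau$, the matrix $|\psi_j\rangle\langle\phi_j|/\langle\phi_j|\psi_j\rangle$ has complex Bloch vector $n_j=a_j\cosh\tau_j+ib_j\sinh\tau_j$, with $a_j,b_j$ real unit vectors. Separation means $3+n_1\cdot n_2=0$. Taking real parts gives $\cosh(\tau_1+\tau_2)\ge3$, that is, $\tau_1+\tau_2\ge2\tau_0$.

By convexity, $(\tau_0,\tau_0)$ minimizes $\alpha(\tau)$. It also minimizes $\lambda(\tau)$. Indeed, restricting to $s_1=s_2$ gives a lower bound that increases with $\tau_1+\tau_2$, and by convexity of $D$ this restriction loses nothing when $\tau_1=\tau_2$. Thus
$$
\alpha=\ln2,\qquad \lambda=2s_0\tau_0=1.366\ldots,\qquad e^\lambda=3.92\ldots,
$$
where $s_0=0.775\ldots$ solves $(1+s)\ln(1+s)+(1-s)\ln(1-s)=s\tau_0$.

The same protocols work in every dimension. For $d=2$, the operators $U$ and $W_0$ intertwine the diagonal action of $U(2)$. By Schur–Weyl duality, they are restrictions of linear combinations of permutations of the $2N$ samples. For every $d$, the space $\operatorname{Sym}^N\otimes\operatorname{Sym}^N$ involves only Young diagrams with at most two rows. Hence the same combinations define valid protocols. The two inputs always lie in a plane, so the errors are unchanged.

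### 9.2 Applying an invertible matrix

Let $p(\psi)=A\psi$, where $A$ is known and has condition number $K>1$. This includes preparing the solution of a linear system from samples of its right-hand side.

Rescale so that $A^\dagger A=I+\mu Y$, where $\mu=(K^2-1)/(K^2+1)$ and $Y$ has extreme eigenvalues $\pm1$. Separation means $\langle\phi|\psi\rangle=-\mu\langle\phi|Y|\psi\rangle$, so the overlap is at most $\mu$. For equality, take $\psi$ in the span of the extreme eigenvectors with $\langle\psi|Y|\psi\rangle=-\mu$, and take $\phi=Y\psi$. Hence
$$
\alpha=\ln\frac{K^2+1}{K^2-1},\qquad \lambda=\lambda\Big(\ln\frac{K+1}{K-1}\Big).
$$
For $K\le5/3$ this gives $\delta_N=\big(\frac{K-1}{K+1}\big)^{N+o(N)}$. As $K\to\infty$, Lemma 4.2 gives $\lambda\sim2\alpha\sim4/K^2$. Repeated postselection has worst-case failure probability $(1-K^{-2})^N$.

To obtain bounds uniform in $d$, construct $q$ and $r$ for a qubit. By rotational symmetry they are polynomials in $\langle\psi|Y|\psi\rangle$, and we use these same polynomials in dimension $d$. The eigenvalues of $[q]_L$ and $[r]_L$ are values of symmetric multi-affine functions at $L$ eigenvalues of $Y$. Such functions attain their extremes on $[-1,1]^L$ at vertices, where they equal the qubit eigenvalues. So the estimates of Lemma 6.2 persist. Lemma 7.1 applies with $M=1$ and $R=(A^\dagger)^{-1}$, and all constants depend only on $K$.

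### 9.3 Bernoulli factories

For $k=1$ and $d=2$, Theorem 1.1 gives the optimal worst-case failure exponent for every rational function of a qubit. Take $p(a,b)=(a^m,b^m)$ with $m\ge2$. The states proportional to $(1,z)$ and $(1,w)$ have orthogonal outputs when $(\bar wz)^m=-1$. Then $|z||w|=1$, and their overlap is
$$
\frac{|1+\bar wz|}{\sqrt{(1+|z|^2)(1+|w|^2)}}\le\cos\frac\pi{2m},
$$
with equality at $w=1$, $z=e^{i\pi/m}$. So $\gamma_N=(\cos\frac\pi{2m})^{N+o(N)}$, and $\lambda\sim2\alpha\sim\pi^2/(4m^2)$ as $m\to\infty$. Postselecting a block of $m$ samples on the span of $|0^m\rangle$ and $|1^m\rangle$ succeeds with worst-case probability only $2^{1-m}$.

## 10 Conclusion

An isometric target beats the samplizer's $1/\delta$ exactly when it is algebraic. Its optimal error exponents are then determined by the overlaps of inputs that it maps to orthogonal outputs. We leave three questions.

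1. Can the exponents in Section 9 be attained by circuits of polynomial size?
2. Is there a similar formula when the inputs are promised to lie in a projective subvariety?
3. Which polynomial rates occur for query algorithms that end with a measurement?
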